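# A Short Proof of the Stochastic Runtime Bound for the Cross-Entropy Algorithm on OneMax

Claude

*Autonomous unpublished manuscript*

Abstract—**Wu, Kolonko and Möhring showed that the cross-entropy algorithm with smoothing parameter $\rho$ solves OneMax in $O(n^{1/2+\epsilon/3}/\rho)$ iterations with probability $1-2^{-\Omega(n^{\epsilon/3})}$. They assume a constant $\epsilon\in(0,1)$, initial probabilities bounded away from 0, an elite size $M=\Omega(n^{1+\epsilon})$ and a sample size $N=\omega(M)$.**

**We give a short, self-contained proof, for which $M=\Omega(\rho n^{1/2+2\epsilon/3})$ and $N\ge 2M$ suffice. Comparing the elite with two other subsets of the sample gives a linear recursion for the expected number of zeros in a solution, and the theorem follows by solving it. One of the two comparisons also shortens the proof of their results for LeadingOnes.**

Index Terms—**Cross-entropy algorithm, population-based incremental learning, stochastic runtime analysis, genetic drift, multiplicative drift.**

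## I. Introduction

The cross-entropy (CE) algorithm [1] optimizes a function by repeatedly adjusting a probability distribution on the search space. On bit strings of length $n$, it keeps one probability per position. In each iteration it draws $N$ solutions, selects the best $M$ of them (the *elite*), and moves each probability a fraction $\rho$ of the way towards the share of ones in the elite. For fixed $\rho$ this algorithm is also called population-based incremental learning. For $\rho=1$ it is the univariate marginal distribution algorithm (UMDA). See [2] for a survey.

Random fluctuations, known as *genetic drift*, can push a probability so close to 0 that the optimum is never sampled. One therefore asks for runtime bounds that hold with high probability. The main theorem of Wu, Kolonko and Möhring [3, Theorem 1] is such a bound for OneMax. Let $\epsilon\in(0,1)$ be constant, let the initial probabilities be $\Omega(1)$, and let $M=\Omega(n^{1+\epsilon})$ and $N=\omega(M)$. Then, with probability $1-2^{-\Omega(n^{\epsilon/3})}$, the first iteration $\tau$ that samples the optimum satisfies

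$$\tau\le K_\epsilon\,\frac{n^{1/2+\epsilon/3}}{\rho},\qquad K_\epsilon:=\Big\lceil\frac{3}{4\epsilon}\Big\rceil+1. \tag{1}$$

Other results for OneMax concern special parameter settings. Witt [4] proved a bound of $O(\sqrt n)$ iterations for UMDA with a uniform start, $N=(1+\Theta(1))M$ and $M\ge c\sqrt n\ln n$ for a large constant $c$. It holds with constant probability, and in expectation if the probabilities are confined to $[1/n,1-1/n]$. Dang, Lehre and Nguyen [5] bounded the expected runtime of UMDA with confined probabilities by means of the level-based theorem. Neumann, Sudholt and Witt [6] treated an ant algorithm that corresponds to $M=1$, $N=2$ and small $\rho$. None of these results covers the range of (1), and we know of no proof of (1) other than the original one.

This article proves (1) from two observations.

1. At any fixed position, the elite has at least as many ones as the $M$ solutions that would be selected if that position were ignored.
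2. The elite has at least the total fitness of the winners of $M$ disjoint pairs of solutions.

The first keeps the probabilities away from 0. The second makes the expected number of zeros in a solution shrink geometrically. This expectation bounds the failure probability, so no concentration result for the progress is needed.

Several ingredients come from earlier work. Droste [7] analyzed the compact genetic algorithm through the sum of its probabilities and the surplus of the better of two solutions. Friedrich et al. [8] combined, for the same algorithm, a lower bound on the probabilities with multiplicative drift [9]. Obtaining a tail bound from a geometrically decreasing expectation is the method of Doerr and Goldberg [10]. Our Lemma 1 is a version, for general initial probabilities, of the genetic drift bound of Doerr and Zheng [11], who also argue by comparison with a position that does not affect selection. Ranking the sample without one of its bits is also used in [4]. We prove everything that we need of these results. Our contribution is to reduce elite selection to pairs by the second observation, and to join the pieces in one recursion for an unconditional expectation.

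Section II defines the algorithm. Section III states the results and compares the proof with earlier ones, and Section IV concludes. The complete proofs are in the Appendix.

## II. The Algorithm

We maximize a fitness function $f:\{0,1\}^n\to\mathbb R$. A *model* is a vector $\mathbf\Pi=(p_1,\dots,p_n)\in[0,1]^n$. A solution $X$ drawn from it has independent bits with $\mathbf P[X(i)=1]=p_i$.

**Algorithm 1** (The cross-entropy algorithm). Given an initial model $\mathbf\Pi_0$, integers $1\le M\le N$ and $\rho\in(0,1]$, repeat for $t=0,1,2,\dots$:

- **Sampling:** draw $X_t^{(1)},\dots,X_t^{(N)}$ independently from $\mathbf\Pi_t=(p_{t,1},\dots,p_{t,n})$.
- **Selection:** take the $M$ fittest of them as the elite, breaking ties by a fixed order of the indices.
- **Learning:** let $w_{t,i}$ be the fraction of elite solutions with a one at position $i$.
- **Update:** for $i=1,\dots,n$, set
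$$p_{t+1,i}=p_{t,i}+\rho\,(w_{t,i}-p_{t,i}). \tag{2}$$

In the *bounded variant*, which occurs only in Theorem 2 b), each $p_{t+1,i}$ is then replaced by the nearest point of $[1/n,1-1/n]$.

Let $\tau$ be the first $t$ whose sample contains an optimal solution, with $\tau=\infty$ if there is none. The *runtime* is the number of solutions evaluated until then, and is at most $N(\tau+1)$. Asymptotic notation refers to $n\to\infty$, and $M$, $N$ and $\rho$ may depend on $n$.

## III. Main Results

### A. Stochastic runtime on OneMax

OneMax is the function $f(x)=\sum_{i=1}^n x_i$, whose only optimum is $(1,\dots,1)$.

**Theorem 1** (OneMax). *Consider Algorithm 1 on OneMax with $\rho\in(0,1]$, $N\ge 2M$, and $p_{0,i}\ge a>0$ for all $i$.*

a) *For all integers $n,T\ge1$,*
$$\mathbf P[\tau>T]\le n\exp\Big(-\frac{a\rho T}{\sqrt{12n}}\Big)+n\exp\Big(-\frac{a^2M}{2\rho^2T}\Big). \tag{3}$$

b) *Let $a$ and $\epsilon\in(0,1)$ be constants, and let $M=\Omega(\rho n^{1/2+2\epsilon/3})$. Then $\tau\le n^{1/2+\epsilon/3}/\rho$ with probability at least $1-2^{-\Omega(n^{\epsilon/3})}$.*

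c) *In b), take $M=n^{1+\epsilon}$ and $N=K_\epsilon^{-1}n^{1+\epsilon}\ln n$, rounded to integers, with $n$ large enough that $N\ge2M$. With the same probability, the runtime is $O(Q(n))$, where*

- c1) $Q(n)=n^{3/2+4\epsilon/3}\ln n$ *if $\rho=\Omega(1)$;*
- c2) $Q(n)=n^2$ *if $\epsilon<3/8$ and $\rho=\Omega(n^{-1/2+4\epsilon/3}\ln n)$;*
- c3) $Q(n)=n^{3/2+d+4\epsilon/3}\ln n$ *if $\rho=\Omega(n^{-d})$ for a constant $d>0$.*

For large $n$, the assumptions of (1) imply those of part b), whatever the value of $\rho$. Hence b) contains [3, Theorem 1 a)], with $K_\epsilon$ replaced by 1. Part c) is [3, Theorem 1 b)].

Part b) also allows smaller samples. For $\rho=\Omega(1)$, $M=\lceil n^{1/2+2\epsilon/3}\rceil$ and $N=2M$, it gives a runtime of $O(n^{1+\epsilon})$ with the same probability bound.

### B. Stochastic runtime on LeadingOnes

LeadingOnes is the function $f(x)=\sum_{i=1}^n\prod_{j=1}^i x_j$. Our first observation holds for it too, which gives the second theorem of [3] with little extra work.

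**Theorem 2** (LeadingOnes). *Let $a>0$ and $\epsilon\in(0,1)$ be constants, let $p_{0,i}\ge a$ for all $i$, and let $\rho=\Omega(1)$. On LeadingOnes we have $\tau\le n$ with probability at least $1-e^{-\Omega(n^\epsilon)}$, and then a runtime of $O(nN)$, in each of the following cases:*

a) *Algorithm 1 is run with $M=\Omega(n^{1+\epsilon})$ and $N=\omega(M)$;*

b) *the bounded variant is run with $N=\Omega(n^{1+\epsilon})$ and $M=O(n^{\epsilon/2})$.*

In [3], part a) is stated for $M=\Omega(n^{2+\epsilon})$. We keep the induction over leading ones used there, and replace its treatment of the remaining positions by Lemma 1. Doerr and Krejca [12] used the genetic drift bound in this way for UMDA.

### C. Comparison with earlier proofs

The proof of (1) in [3] has three parts, and each is either shortened or removed here.

*Progress.* Lemma 3 of [3] bounds an upper tail of a sum of unequal Bernoulli variables from below. It uses the central limit theorem, two published majorization inequalities and a case analysis. We need only the second and fourth moments of a sum of fair signs.

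*Genetic drift.* Lemma 4 of [3] conditions on the elite indices, the best rejected fitness and a tie-breaking index, and then compares sums of binomial coefficients. We use an inclusion between two sets of indices.

*Assembly.* The run is divided in [3] into $K_\epsilon$ stages, with three events maintained in every iteration. We solve one linear recursion. There are no stages, no stopping times and no union bound over the iterations, so arbitrarily small $\rho$ needs no extra care.

Quoting [11] in the original proof would shorten only the second part. The analysis of UMDA in [4] estimates the drift of each single probability. This requires the distribution of the number of solutions at the selection boundary, lower bounds on point probabilities of Bernoulli sums, and negative and variable drift theorems. The analysis in [5] rests on the level-based theorem and on anti-concentration inequalities. Our proof of Theorem 1 uses only the inequalities of Markov and Hölder and a one-line estimate for Bernoulli variables.

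## IV. Conclusion

Two comparisons within a single sample are enough to prove the OneMax theorem of [3], under weaker assumptions on $M$ and $N$. The method does lose a logarithm. Bound (3) becomes informative only when $T$ is at least of order $\sqrt n\ln n/\rho$. The factor $n^{\epsilon/3}$ in (1) absorbs this loss, but we do not recover the $O(\sqrt n)$ iterations that [4] obtains in its setting.

## Appendix

### The proof of Theorem 1

We use Hoeffding's estimate [13] for a Bernoulli variable $B$ with mean $p$:

$$\mathbf E\,e^{s(B-p)}\le e^{s^2/8}\qquad\text{for all } s\in\mathbb R. \tag{4}$$

Indeed, the logarithm of the left side and its derivative vanish at $s=0$, and its second derivative is $q(1-q)\le1/4$ with $q=pe^s/(1-p+pe^s)$.

Call $f$ *monotone* if changing a one to a zero never increases it. Both test functions are monotone. Lemma 1 bounds the chance that a probability has become small.

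**Lemma 1.** *Consider Algorithm 1 on a monotone $f$, and let $p_{0,i}\ge a>0$ and $T\ge1$. For $0\le t\le T$,*
$$\mathbf P[p_{t,i}<a/2]\le\beta:=\exp\Big(-\frac{a^2M}{2\rho^2T}\Big).$$

*Proof of Lemma 1.* Consider any iteration $t$. Let $A$ be the set of the $M$ indices that would be selected if bit $i$ were overwritten by 0 in all $N$ solutions. An elite solution whose bit $i$ is already 0 keeps its fitness under this change, and no other solution gains fitness. Its index therefore lies in $A$. So, in the original sample, the elite has at most as many zeros at position $i$ as the solutions indexed by $A$. By (2),

$$p_{t+1,i}\ge p_{t,i}+\frac{\rho}{M}\sum_{j\in A}\big(X_t^{(j)}(i)-p_{t,i}\big).$$

The set $A$ is determined by the bits at the other positions. Given $\mathbf\Pi_t$ and these bits, the $M$ bits in the sum are independent Bernoulli variables with mean $p_{t,i}$. For $\lambda>0$, applying (4) with $s=-\lambda\rho/M$ to each of them gives

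$$\mathbf E\,e^{-\lambda p_{t+1,i}}\le e^{\lambda^2\rho^2/(8M)}\;\mathbf E\,e^{-\lambda p_{t,i}}.$$

We iterate this from $p_{0,i}\ge a$ and apply Markov's inequality. For $t\le T$,

$$\mathbf P[p_{t,i}<a/2]\le e^{\lambda a/2}\,\mathbf E\,e^{-\lambda p_{t,i}}\le\exp\Big(-\frac{\lambda a}{2}+\frac{T\lambda^2\rho^2}{8M}\Big).$$

For $\lambda=2aM/(\rho^2T)$ the right side equals $\beta$. □

Lemma 2 bounds the expected gain from selection.

**Lemma 2.** *On OneMax with $N\ge2M$,*
$$\mathbf E\Big[\sum_{i=1}^n(w_{t,i}-p_{t,i})\,\Big|\,\mathbf\Pi_t\Big]\ge\frac1{\sqrt{3n}}\sum_{i=1}^n p_{t,i}(1-p_{t,i}).$$

*Proof of Lemma 2.* We condition on $\mathbf\Pi_t$ throughout. Split the first $2M$ solutions into $M$ consecutive pairs, and take a fittest solution from each pair. The average fitness of the elite, which is $\sum_i w_{t,i}$, is at least that of these $M$ winners. Hence, if $X,Y$ are drawn independently from $\mathbf\Pi_t$ and $Z:=f(X)-f(Y)$,

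$$\mathbf E\sum_i w_{t,i}\ge\mathbf E\max\{f(X),f(Y)\}=\sum_i p_{t,i}+\tfrac12\,\mathbf E|Z|. \tag{5}$$

Let $D$ be the set of positions where $X$ and $Y$ differ, and let $k=|D|$. At each position, the outcomes $(1,0)$ and $(0,1)$ are equally likely. Given $D$, the variable $Z$ is therefore a sum of $k$ independent fair signs. Its second moment is $k$, and its fourth moment is $3k^2-2k\le3k^2$. Hölder's inequality, applied to $Z^2=|Z|^{2/3}|Z|^{4/3}$, gives $k^3\le\mathbf E[\,|Z|\mid D]^2\cdot3k^2$. Thus

$$\mathbf E[\,|Z|\mid D]\ge\sqrt{k/3}\ge k/\sqrt{3n},$$

which also holds for $k=0$. Since $\mathbf E\,k=2\sum_i p_{t,i}(1-p_{t,i})$, the claim follows from (5). □

*Proof of Theorem 1:* a) Let $z_t:=\mathbf E\sum_i(1-p_{t,i})$, the expected number of zeros in $X_t^{(1)}$, and let $\gamma:=a\rho/\sqrt{12n}\in(0,1)$. Every $p\in[0,1]$ satisfies

$$p(1-p)\ge\frac a2\big(1-p-\mathbf 1\{p<a/2\}\big),$$

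since the right side is nonpositive when $p<a/2$. For $t<T$, we apply (2) and Lemma 2, and then this inequality and Lemma 1:

$$z_{t+1}\le z_t-\frac{\rho}{\sqrt{3n}}\sum_i\mathbf E\big[p_{t,i}(1-p_{t,i})\big]\le z_t-\gamma\,(z_t-n\beta).$$

Equivalently, $z_{t+1}-n\beta\le(1-\gamma)(z_t-n\beta)$. As $z_0\le n$, we get $z_T\le ne^{-\gamma T}+n\beta$. If $\tau>T$, then $X_T^{(1)}$ contains a zero. Markov's inequality gives $\mathbf P[\tau>T]\le z_T$, which proves (3).

b) Take $T=\lfloor n^{1/2+\epsilon/3}/\rho\rfloor\ge n^{1/2+\epsilon/3}/(2\rho)$. Both exponents in (3) are then $-\Omega(n^{\epsilon/3})$, and this absorbs the factors $n$.

c) By b), the runtime is at most $N(\tau+1)=O(n^{3/2+4\epsilon/3}\ln n/\rho)$ with the stated probability. Inserting the three lower bounds on $\rho$ gives c1)–c3). ■

### The proof of Theorem 2

*Proof of Theorem 2:* Choose a constant $\rho_0\in(0,1)$ with $\rho\ge\rho_0$, and put

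$$c:=e^{-1}\prod_{u=1}^\infty\big(1-(1-\rho_0)^u\big).$$

This constant is positive because $\sum_u(1-\rho_0)^u$ converges. Let $b=a/2$ in case a) and $b=1/n$ in case b). In both cases we may take $n$ so large that $b\le a$ and $cbN\ge2M$.

For $0\le t<n$, let $\mathcal E_t$ be the event that at least $M$ solutions of iteration $t$ begin with $t+1$ ones. On this event all elite solutions do so. In particular, $\mathcal E_{n-1}$ implies $\tau<n$.

Suppose that $\mathcal E_0,\dots,\mathcal E_{t-1}$ hold, and let $i\le t$. Then $w_{s,i}=1$ for $s=i-1,\dots,t-1$. Each of these updates gives $1-p_{s+1,i}\le\max\{1/n,(1-\rho)(1-p_{s,i})\}$, in either variant. Hence $1-p_{t,i}\le\max\{1/n,(1-\rho_0)^{t-i+1}\}$, and

$$\prod_{i=1}^t p_{t,i}\ge\Big(1-\frac1n\Big)^{n-1}\prod_{u=1}^t\big(1-(1-\rho_0)^u\big)\ge c.$$

Suppose also that $p_{t,t+1}\ge b$. Given the past, the number of solutions that begin with $t+1$ ones is then binomial with mean $\mu\ge cbN\ge2M$. By the Chernoff bound [14], a binomial variable with mean $\mu$ is below $\mu/2$ with probability at most $e^{-\mu/8}$. Summing over the first $t$ for which $\mathcal E_t$ fails, we obtain

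$$\mathbf P[\tau\ge n]\le ne^{-cbN/8}+\sum_{t=0}^{n-1}\mathbf P[p_{t,t+1}<b].$$

In both cases $bN=\Omega(n^\epsilon)$, so the first term is $e^{-\Omega(n^\epsilon)}$. In case a), Lemma 1 with $T=n$ bounds the sum by $ne^{-a^2M/(2n)}=e^{-\Omega(n^\epsilon)}$. In case b) the sum is zero. ■
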